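# An elementary proof of stability for the generalized Fischer-Burmeister neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ko and Pan studied the steepest descent neural network obtained from the generalized Fischer-Burmeister function $\phi_p$ for the nonlinear complementarity problem (NCP). We give a short, self-contained proof of their stability theorems, for every $p\in(1,\infty)$ and every continuously differentiable mapping. Exponential stability of a regular solution follows from one convex set of nonsingular matrices and the fundamental theorem of calculus, without semismoothness or a nonsmooth chain rule. An isolated equilibrium point is shown to be asymptotically stable exactly when it is a local minimizer of the energy. This covers the isolated equilibrium points that solve the NCP, and an example shows that the others can be unstable.

**Key words.** Nonlinear complementarity problem, neural network, generalized Fischer-Burmeister function, exponential stability.

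## 1 Introduction

Complementarity conditions describe equilibria in economics and engineering, as well as optimality in constrained optimization. For a continuously differentiable mapping $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad \langle x,F(x)\rangle=0. \tag{1}$$

These conditions can be turned into equations by an *NCP-function*, that is, a function of $(a,b)$ which vanishes exactly when $\min\{a,b\}=0$. The generalized Fischer-Burmeister functions

$$\phi_p(a,b)=\|(a,b)\|_p-(a+b),\qquad 1<p<\infty,$$

are of this kind; see [7] for $p=2$ and [4] for general $p$. Put $\psi_p=\frac12\phi_p^2$ and

$$\Phi_p(x)=\big(\phi_p(x_i,F_i(x))\big)_{i=1}^n,\qquad \Psi_p(x)=\tfrac12\|\Phi_p(x)\|^2 .$$

The neural network with energy $\Psi_p$ and scaling factor $\rho>0$ is

$$\dot x(t)=-\rho\nabla\Psi_p(x(t)),\qquad x(0)=x_0. \tag{2}$$

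Liao, Qi and Qi [9] analyzed this network for $p=2$, and Chen, Ko and Pan [3] treated general $p$. The main result of [3], stated there as Theorems 4.2 and 4.3, has two parts:

- A solution of the NCP that is an isolated equilibrium point of (2) is Lyapunov stable and asymptotically stable.
- A regular solution of the NCP is exponentially stable.

The printed statement of [3, Theorem 4.2] omits the assumption that the equilibrium point solves the NCP, although its proof uses it. Without that assumption the statement is false (Example 5.1). We prove it for all isolated equilibrium points that are local minimizers of $\Psi_p$, and show that it holds for no others.

The second part is the harder one, because $\Phi_p$ need not be differentiable at the solution $x^*$. Its proof is not written out in [3]. The usual argument, which goes back to [9], differentiates $\|x(t)-x^*\|^2$. It relies on the chain rule for generalized Jacobians, on their uniform invertibility near $x^*$, and on the semismoothness of $\Phi_p$ in the sense of [11]. Semismoothness is needed to compare $\Phi_p(x)$ with $V(x-x^*)$ for the same matrix $V$ that occurs in $\nabla\Psi_p(x)=V^T\Phi_p(x)$.

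Our observation is that this comparison is unnecessary. At points $x$ near $x^*$ and off the coordinate hyperplanes, ordinary calculus gives two exact identities,

$$\nabla\Psi_p(x)=V^T\Phi_p(x),\qquad \Phi_p(x)=W(x-x^*),$$

where $V$ and $W$ lie in one fixed compact convex set of nonsingular matrices. The first makes the energy decay exponentially, and the second converts energy into distance. No relation between $V$ and $W$ is needed, and there is no remainder term to estimate. This argument occupies Proposition 3.3 and Theorem 4.3, and it does not depend on the asymptotic stability theorem.

The ingredients are classical. Integrating the Jacobian along a segment is the device behind Clarke's inverse function theorem [5], and deducing exponential decay from a gradient inequality goes back to Polyak [10]. For smooth equations, Arefizadeh, Garg and Nedić [2, Theorem 2] carry out the same final step, with an error bound and a Jacobian bound as hypotheses. Our contribution is to combine these ideas so that the nonsmooth calculus drops out of the analysis of (2). The arguments for Theorems 4.1 and 4.2 are standard for gradient systems (see [1] on the relation between stability and minimality). We include them so that Theorems 4.1–4.3 of [3] are all recovered here, under the same numbers.

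We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, and $G'(x)$ for the Jacobian matrix of a mapping $G$. The numbers $p\in(1,\infty)$ and $\rho>0$ are arbitrary and fixed.

## 2 Preliminaries

This section fixes terminology and records the facts about $\phi_p$ and differential equations that we use.

**Definition 2.1** The mapping $F$ is

**(a)** a *$P_0$-function* if, whenever $x\ne y$, some index $i$ satisfies $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$;

**(b)** a *uniform $P$-function* if there is $\kappa>0$ with $\max_i(x_i-y_i)(F_i(x)-F_i(y))\ge\kappa\|x-y\|^2$ for all $x,y$.

Strongly monotone mappings satisfy (b), and (b) implies (a). The next lemma is known [3, 4]. Its parts (b) and (c) are used only to identify the zeros of $\Phi_p$ and to treat these two classes of mappings.

**Lemma 2.1**

**(a)** *The function $\phi_p$ is Lipschitz on $\mathbb R^2$ and $C^1$ away from the origin. The function $\psi_p$ is $C^1$ on $\mathbb R^2$.*

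**(b)** *The function $\phi_p$ is an NCP-function, and $|\phi_p(a,b)|\ge(2-2^{1/p})\,|\min\{a,b\}|$.*

**(c)** *Both partial derivatives of $\phi_p$ are negative wherever $\phi_p\ne0$.*

**Proof.** (a) The $p$-norm is Lipschitz, and it is $C^1$ away from the origin. Hence $\psi_p(z)=O(\|z\|^2)$, which gives $\nabla\psi_p(0)=0$, and $\nabla\psi_p(z)=\phi_p(z)\nabla\phi_p(z)\to0$ as $z\to0$.

(b) By symmetry let $a\ge b$. If $b\ge0$, the triangle inequality gives $\|(a,b)\|_p\le(a-b)+2^{1/p}b$, so $\phi_p(a,b)\le-(2-2^{1/p})b$. If $b<0$, then $\phi_p(a,b)\ge|b|$. Since $0<2-2^{1/p}<1$, the bound follows. Finally, $\phi_p(a,0)=0$ for $a\ge0$.

(c) The derivative $\nabla_a\phi_p=\operatorname{sgn}(a)(|a|/\|(a,b)\|_p)^{p-1}-1$ is negative unless $a>0=b$, and in that case $\phi_p=0$. The other derivative is symmetric. $\square$

We quote one standard fact about differential equations [8, Chapter II].

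**Lemma 2.2** *If $H:\mathbb R^n\to\mathbb R^n$ is continuous, then $\dot x=H(x)$, $x(0)=x_0$, has at least one maximal solution, defined on an interval $[0,\tau)$. Every bounded maximal solution has $\tau=\infty$.*

A maximal solution of (2) is called a *trajectory*. We do not assume that trajectories are unique, and our statements apply to all of them.

**Definition 2.2** A zero $x^*$ of $\nabla\Psi_p$ is an *equilibrium point* of (2). It is *isolated* if some neighborhood of $x^*$ contains no other equilibrium point. An isolated equilibrium point $x^*$ is

**(a)** *Lyapunov stable* if for each $\varepsilon>0$ there is $\delta>0$ such that every trajectory with $\|x_0-x^*\|<\delta$ satisfies $\|x(t)-x^*\|<\varepsilon$ for all $t\ge0$;

**(b)** *asymptotically stable* if, in addition, every trajectory starting close enough to $x^*$ converges to $x^*$;

**(c)** *exponentially stable* if there are $c,\omega,\delta>0$ such that every trajectory with $\|x_0-x^*\|<\delta$ satisfies $\|x(t)-x^*\|\le ce^{-\omega t}\|x_0-x^*\|$ for all $t\ge0$.

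**Definition 2.3** The generalized Jacobian $\partial\Phi_p(x^*)$ is the convex hull of all limits of matrices $\Phi_p'(x^k)$, where $x^k\to x^*$ and $\Phi_p$ is differentiable at each $x^k$. A solution $x^*$ of the NCP is *regular* if all matrices in $\partial\Phi_p(x^*)$ are nonsingular.

Since $\Phi_p$ is locally Lipschitz, these limits form a nonempty closed bounded set. Thus $\partial\Phi_p(x^*)$ is compact and convex.

## 3 Neural network model

Let $D=\{x\in\mathbb R^n\mid x_i\ne0\text{ for all }i\}$. This set is open and dense.

**Proposition 3.1** *The mapping $\Phi_p$ is $C^1$ on $D$, and $\Psi_p$ is $C^1$ on $\mathbb R^n$. The solutions of the NCP are the zeros of $\Psi_p$, so they are global minimizers of $\Psi_p$ and equilibrium points of (2). Along every trajectory,*

$$\frac{d}{dt}\Psi_p(x(t))=-\rho\|\nabla\Psi_p(x(t))\|^2. \tag{3}$$

**Proof.** On $D$, no pair $(x_i,F_i(x))$ equals $(0,0)$. All assertions therefore follow from Lemma 2.1(a), (b) and the ordinary chain rule. $\square$

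The next proposition is also known [4, 6]. It serves only the statements that assume one of the conditions in Definition 2.1.

**Proposition 3.2**

**(a)** *If $F$ is a $P_0$-function, every equilibrium point solves the NCP.*

**(b)** *If $F$ is a uniform $P$-function, every level set $\{x\mid\Psi_p(x)\le\gamma\}$ is bounded.*

**Proof.** (a) Write $(u_i,v_i)=\nabla\psi_p(x_i,F_i(x))$. By Lemma 2.1(c), $u_iv_i>0$ when the $i$-th component of $\Phi_p(x)$ is nonzero, and $u_i=v_i=0$ otherwise. So $u=\Lambda v$ for a diagonal matrix $\Lambda$ with positive diagonal, and

$$\nabla\Psi_p(x)=u+F'(x)^Tv=(\Lambda+F'(x))^Tv.$$

If $(\Lambda+F'(x))d=0$ with $d\ne0$, then for small $s>0$ and every $i$ with $d_i\ne0$,

$$sd_i\big(F_i(x+sd)-F_i(x)\big)=-s^2\Lambda_{ii}d_i^2+o(s^2)<0.$$

This contradicts the $P_0$ property, so $\Lambda+F'(x)$ is nonsingular. Hence $\nabla\Psi_p(x)=0$ forces $v=0$, and then $\Phi_p(x)=0$.

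(b) By Lemma 2.1(b), there is $R$ with $|\min\{x_i,F_i(x)\}|\le R$ for all $i$ and all $x$ in the level set. For such $x$ put $y_i=\min\{x_i,R\}$, so that $y\in[-R,R]^n$. If $x_i\ne y_i$, then $x_i>R$, and therefore $|F_i(x)|\le R$. Definition 2.1(b) now gives $\kappa\|x-y\|\le R+\max_{[-R,R]^n}\|F\|$. $\square$

We come to the key estimate. For a regular solution $x^*$, let $\sigma_*$ be the minimum, over the matrices in $\partial\Phi_p(x^*)$, of the smallest singular value. By compactness, $\sigma_*>0$.

**Proposition 3.3** *Let $x^*$ be a regular solution of the NCP and let $0<\sigma<\sigma_*$. There are $M\ge\sigma$ and a closed ball $B$ of radius $r>0$ centered at $x^*$ such that, for all $x\in B$,*

$$\sigma\|x-x^*\|\le\|\Phi_p(x)\|\le M\|x-x^*\|,\qquad \|\nabla\Psi_p(x)\|\ge\sigma\|\Phi_p(x)\|. \tag{4}$$

**Proof.** The set

$$K=\{A+E\mid A\in\partial\Phi_p(x^*),\ \|E\|\le\sigma_*-\sigma\}$$

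is compact and convex. The singular values of its members lie in $[\sigma,M]$, where $M$ is the largest norm attained on $K$.

As $x\to x^*$ in $D$, the matrices $\Phi_p'(x)$ stay bounded, and their limit points belong to $\partial\Phi_p(x^*)$ by definition. Since $K$ is a neighborhood of $\partial\Phi_p(x^*)$, we can choose $B$ so that $\Phi_p'(x)\in K$ for all $x\in B\cap D$.

Fix $x\in B\cap D$. Each coordinate of $x^*+s(x-x^*)$ is affine in $s$ and nonzero at $s=1$, so this point lies in $D$ for all but at most $n$ values of $s$. Since $\Phi_p(x^*)=0$, the fundamental theorem of calculus gives

$$\Phi_p(x)=W(x-x^*),\qquad W=\int_0^1\Phi_p'\big(x^*+s(x-x^*)\big)\,ds.$$

Here $W\in K$, because $K$ is closed and convex. We also have

$$\nabla\Psi_p(x)=V^T\Phi_p(x),\qquad V=\Phi_p'(x)\in K.$$

These two identities yield (4) on $B\cap D$. All terms in (4) are continuous and $B\cap D$ is dense in $B$, so (4) holds on $B$. $\square$

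## 4 Convergence and stability of the trajectory

We treat convergence, asymptotic stability and exponential stability in turn. Each rests on the energy identity (3).

**Theorem 4.1**

**(a)** *Every bounded trajectory is defined on $[0,\infty)$ and satisfies $\nabla\Psi_p(x(t))\to0$.*

**(b)** *If $F$ is strongly monotone or a uniform $P$-function, then $\{x\mid\Psi_p(x)\le\Psi_p(x_0)\}$ is bounded, and every accumulation point of a trajectory as $t\to\infty$ solves the NCP.*

**Proof.** (a) Lemma 2.2 gives $\tau=\infty$. The function $\|\nabla\Psi_p(x(t))\|^2$ is integrable on $[0,\infty)$ by (3) and $\Psi_p\ge0$. It is also uniformly continuous, since $x(t)$ moves in a compact set with bounded speed. Hence it tends to zero.

(b) By (3), the trajectory stays in the level set, which is bounded by Proposition 3.2(b). Apply part (a) and Proposition 3.2(a). $\square$

**Theorem 4.2** *For an isolated equilibrium point $x^*$ of (2), the following are equivalent:*

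**(a)** *$x^*$ is a local minimizer of $\Psi_p$;*

**(b)** *$x^*$ is Lyapunov stable;*

**(c)** *$x^*$ is asymptotically stable.*

*All three hold if $x^*$ solves the NCP, and in particular if $F$ is a $P_0$-function.*

**Proof.** Suppose (a) holds. On the boundary of any sufficiently small ball centered at $x^*$ we have $\Psi_p>\Psi_p(x^*)$, because a point of equality would be another local minimizer, hence another equilibrium point. If $x_0$ is close enough to $x^*$, then $\Psi_p(x_0)$ is below the minimum of $\Psi_p$ on that boundary. By (3) the trajectory never reaches the boundary, and by Lemma 2.2 it exists for all $t\ge0$. This proves (b).

Suppose (b) holds. Trajectories starting close to $x^*$ remain in a closed ball whose only equilibrium point is $x^*$. By Theorem 4.1(a) they converge to $x^*$, which proves (c).

If (c) holds, then (3) gives $\Psi_p(x_0)\ge\Psi_p(x^*)$ for all $x_0$ near $x^*$, which is (a). The last assertion follows from Propositions 3.1 and 3.2(a). $\square$

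**Theorem 4.3** *Every regular solution $x^*$ of the NCP is an isolated equilibrium point of (2) and is exponentially stable. More precisely, with $\sigma,M,r$ as in Proposition 3.3, every trajectory with $\|x_0-x^*\|<\sigma r/M$ satisfies*

$$\|x(t)-x^*\|\le\frac M\sigma\,e^{-\rho\sigma^2t}\,\|x_0-x^*\|\qquad\text{for all }t\ge0. \tag{5}$$

**Proof.** By (4), $\|\nabla\Psi_p(x)\|\ge\sigma^2\|x-x^*\|$ on $B$, so $x^*$ is isolated. As long as the trajectory stays in $B$, (3) and (4) give $\frac{d}{dt}\Psi_p(x(t))\le-2\rho\sigma^2\Psi_p(x(t))$. Consequently,

$$\sigma\|x(t)-x^*\|\le\|\Phi_p(x(t))\|\le e^{-\rho\sigma^2t}\|\Phi_p(x_0)\|\le Me^{-\rho\sigma^2t}\|x_0-x^*\|.$$

The right-hand side is less than $\sigma r$, so the trajectory never reaches the boundary of $B$. By Lemma 2.2 it exists for all $t\ge0$, and (5) follows. $\square$

**Remark 4.1**

**(a)** Every rate $\omega\in(0,\rho\sigma_*^2)$ is obtained, with $c$ and $\delta$ depending on $\omega$.

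**(b)** The proofs of Proposition 3.3 and Theorem 4.3 do not use the formula for $\phi_p$. They apply to any locally Lipschitz $\Phi:\mathbb R^n\to\mathbb R^n$ that is $C^1$ on $D$ and for which $\frac12\|\Phi\|^2$ is $C^1$, at any zero where all matrices in $\partial\Phi$ are nonsingular.

## 5 Examples

The first example shows that isolation alone does not imply stability.

**Example 5.1** Let $n=1$ and $F(x)=1-x$, and let $p\in(1,\infty)$ be arbitrary. On $(0,1)$ the function

$$\Phi_p(x)=\big(x^p+(1-x)^p\big)^{1/p}-1$$

is negative, and its derivative has the sign of $x-\frac12$. Thus $\frac12$ is an isolated equilibrium point and a strict local maximizer of $\Psi_p$. By Theorem 4.2 it is not Lyapunov stable.

The second example is a general equation rather than an NCP. It shows that the proof of Theorem 4.3 needs strictly less than the usual argument based on the distance to $x^*$.

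**Example 5.2** On $\mathbb R^2$ let

$$\Phi(x)=\big(x_1,\ 4x_2+2\|x\|\sin\log\|x\|\big),\qquad \Phi(0)=0,\qquad \Psi=\tfrac12\|\Phi\|^2 .$$

Then $\Phi$ is Lipschitz and is $C^1$ away from the origin, so $\Psi$ is $C^1$ as in Lemma 2.1(a). Every matrix in $\partial\Phi(0)$ is lower triangular, with one diagonal entry equal to $1$ and the other at least $4-2\sqrt2>0$. By Remark 4.1(b), the origin is exponentially stable for $\dot x=-\rho\nabla\Psi(x)$.

However, at points with $\|x\|=e^{-2\pi k}$, $k=1,2,\dots$, and $x_2=-\|x\|/4$, we have

$$\langle\nabla\Psi(x),x\rangle=\langle\Phi(x),\Phi'(x)x\rangle=x_1^2-\|x\|^2<0.$$

So the distance to the origin increases along the flow at points arbitrarily close to the origin, and it cannot serve as a Lyapunov function.

## 6 Conclusions

For continuously differentiable $F$ and every $p\in(1,\infty)$, the convergence and stability theorems for the network (2) follow from elementary calculus and the basic existence theorem for differential equations. At a regular solution, one convex neighborhood of the generalized Jacobian supplies both an error bound and a gradient inequality, and these give isolation and exponential stability together. Among isolated equilibrium points, the stable ones are exactly the local minimizers of the energy.
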